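# Three-Dimensional Popular Matching Is $\Sigma_2^p$-Complete Once the Third Class Can Vote or Veto

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cseh and Peters showed that in three-dimensional instances with complete cyclic preferences, the existence of a popular matching can be decided in linear time if only two of the three agent classes vote. We determine how much influence the third class can be given. If all three classes vote with fixed positive weights, then the problem is $\Sigma_2^p$-complete, even though all lists are complete. It is also $\Sigma_2^p$-complete if two classes with complete lists vote with equal weight and the third class can only declare agents unacceptable. In both settings verification is coNP-complete, and for each fixed $\varepsilon>0$ it is $\Sigma_2^p$-hard to tell instances with a popular matching from those in which every matching loses some election by $n^{1-\varepsilon}$ votes. Here $n$ is the size of a class. If the third class neither votes nor rejects anyone, then the problem stays polynomial even when the two equally weighted voting classes have incomplete lists.

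## 1 Introduction

Forming triples is usually much harder than forming pairs. The exceptions tend to be problems in which one of the three sides is so passive that a two-sided problem remains. Cseh and Peters [5] found such an exception for popular matchings with cyclic preferences. We show that giving the passive side either an arbitrarily light vote or a right of refusal moves the problem from linear time to the second level of the polynomial hierarchy.

### 1.1 Problem Setting

Three classes of agents, $A$, $B$, and $C$, are to be grouped into disjoint triples with one member from each class. Agents in $A$ rank agents in $B$, these rank agents in $C$, and these in turn rank agents in $A$. A matching is *popular* if no other matching defeats it in a majority vote.

In the public housing market studied by Bloch, Cantala, and Gibaja [3], the classes are institutions, households, and apartments. Apartments do not vote, which led Cseh and Peters to define *$A\cup B$-popularity*, where only the votes of $A$ and $B$ count. We connect the two notions by giving each class a voting weight.

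### 1.2 Related Work

**Popularity in 3 Dimensions.** The closest work is that of Cseh and Peters [5]. For incomplete lists, they proved that verifying popularity is coNP-complete, and that deciding the existence of a popular or of an $A\cup B$-popular matching is NP-hard. For complete lists, they solved existence and verification for $A\cup B$-popularity in linear time [5, Theorem 6]. They left both problems open for ordinary popularity with complete lists, observing that the technique by which Lam and Plaxton [11] completed the lists in three-dimensional stable matching does not seem to carry over. They also conjectured that verifying $A\cup B$-popularity is hard with incomplete lists.

**Larger Coalitions.** Brandt and Bullinger [2] proved hardness of popularity in several coalition formation models, including one with coalitions of size at most three. Bullinger and Gilboa [4] showed that existence is $\Sigma_2^p$-complete in additively separable and in fractional hedonic games. These games allow coalitions of unbounded size.

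**Two-Sided Instances.** Abraham et al. [1] characterized popular matchings in house allocation, where only one side votes. Kavitha et al. [9] gave a polynomial algorithm for popularity among perfect matchings. McCutchen [12] introduced the unpopularity margin and showed that minimizing it is NP-hard. Heeger and Cseh [8] studied marriage instances whose sides vote with weights $c$ and $1$. There existence is NP-complete for $1<c\le2$ but polynomial for $c>3$. We will see that in three dimensions no ratio of positive weights helps.

## 2 Preliminaries

### 2.1 Input and Output Formats

We use the model of [5]. The classes satisfy $|A|=|B|=|C|=n$. Every agent has a strict preference list over the agents she *accepts* in the next class of the cyclic order $A,B,C$. A list is *complete* if it contains that whole class. A *master list* is one fixed ranking of a class.

A *matching* $M$ is a set of disjoint triples $(a,b,c)\in A\times B\times C$ in which $a$ accepts $b$, $b$ accepts $c$, and $c$ accepts $a$. The *partners* in such a triple are $M(a)=b$, $M(b)=c$, and $M(c)=a$. Every agent prefers any acceptable partner to being unmatched. A matching is *perfect* if it covers all agents.

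### 2.2 Optimality Concepts

**Weighted Popularity.** Let $\operatorname{vote}_x(N,M)$ be $1$ if agent $x$ prefers matching $N$ to matching $M$, $-1$ if she prefers $M$, and $0$ otherwise. For nonnegative rational weights $w=(w_A,w_B,w_C)$ and a class $X$, put
$$\Delta_X(N,M)=\sum_{x\in X}\operatorname{vote}_x(N,M),\qquad \Delta_w=w_A\Delta_A+w_B\Delta_B+w_C\Delta_C .$$
The *unpopularity margin* of $M$ is $\max_N\Delta_w(N,M)$, and $M$ is *$w$-popular* if this margin is $0$. Popularity is the case $w=(1,1,1)$, and $A\cup B$-popularity is the case $w=(1,1,0)$. For each fixed $w$ we study two problems.

> **$w$-POPULAR EXISTENCE**
> **Input:** An instance with cyclic preferences.
> **Question:** Is there a $w$-popular matching?

> **$w$-POPULAR VERIFICATION**
> **Input:** An instance with cyclic preferences and a matching $M$.
> **Question:** Is $M$ $w$-popular?

**Strong Stability.** A matching is *strongly stable* if there is no acceptable triple in which two agents are strictly better off and the third is not worse off.

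### 2.3 Our Contribution

| Voters | Lists | Existence | Verification |
|---|---|---|---|
| $A,B,C$, any positive weights | all complete | $\Sigma_2^p$-c., Theorem 2 | coNP-c., Theorem 4 |
| some class has weight $0$ | all complete | in P, as in [5] | in P, as in [5] |
| $A,B$, equal weights | complete in $C$ | in P, Theorem 1 | in P, Theorem 1 |
| $A,B$, equal weights | complete in $A$ and $B$ | $\Sigma_2^p$-c., Theorem 3 | coNP-c., Theorem 4 |

**Table 1.** The limits of the linear-time result of [5]. Lists not required to be complete may be incomplete.

Our results give two dichotomies, shown in Table 1. With complete lists, existence is polynomial if some weight is zero and $\Sigma_2^p$-complete otherwise. For $A\cup B$-popularity, it is polynomial if the lists in $C$ are required to be complete and $\Sigma_2^p$-complete otherwise, whether or not the lists in $A$ and $B$ are complete.

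This answers the two questions of [5] on popularity with complete lists and proves their conjecture on verifying $A\cup B$-popularity. The hardness of existence persists if one only asks for unpopularity margin below $n^{1-\varepsilon}$.

Section 3 treats the tractable cases, Section 4 states the lower bounds, and Section 5 lists open problems. All lower bounds come from one construction, which is analyzed in the Appendix.

## 3 Structural Results

We begin with the cases in which one class can be eliminated. The proof of [5, Theorem 6] works for all weights with a zero entry, and we recall it for completeness.

**Observation 1.** *If all lists are complete and some weight is zero, then existence and verification can be solved in linear time.*

*Proof.* By cyclic symmetry let $w_C=0$, and assume $w\neq0$. Only perfect matchings can be $w$-popular, and it suffices to compare them with perfect matchings. A perfect matching is an arbitrary pair of bijections $A\to B$ and $B\to C$, and these can be changed independently. So it is $w$-popular exactly if each bijection whose voters have positive weight is a popular house allocation. For strict lists, such allocations can be recognized, and found if they exist, in linear time [1]. ∎

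With incomplete lists in $A$ or $B$ the two halves are no longer independent, because they must cover the same agents of $B$. The problem can still be made two-sided.

**Theorem 1.** *If the lists in $C$ are complete, then existence and verification for $A\cup B$-popularity can be solved in polynomial time, for arbitrary lists in $A$ and $B$.*

*Proof.* Build a bipartite graph with voters $A\cup B$ and objects $\hat B\cup C$, where $\hat B=\{\hat b: b\in B\}$ is a copy of $B$. Voter $a\in A$ ranks the copies of her acceptable agents in her own order, followed by all of $C$ in one tie. Voter $b\in B$ has her own list, followed by $\hat b$.

Let $P$ be a perfect matching of this graph. Object $\hat b$ is held by a voter of $A$ if and only if voter $b$ holds an object of $C$. Since the lists in $C$ are complete,
$$M_P=\{(a,b,c): P(a)=\hat b,\ P(b)=c\}$$
is a matching. It leaves $a$ unmatched exactly if $P(a)\in C$, and it leaves $b$ unmatched exactly if $P(b)=\hat b$. Hence every voter compares $P$ with $P'$ as she compares $M_P$ with $M_{P'}$. Every matching has the form $M_P$, because it leaves equally many agents of $A$ and of $C$ unmatched.

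Thus $M_P$ is $A\cup B$-popular if and only if $P$ is popular among perfect matchings. For one-sided partial-order preferences, one can find such a $P$ or decide that none exists in polynomial time [9, Theorem 1.1]. To verify $P$, weight each edge by the vote of its voter against $P$ and check that no perfect matching has positive weight. ∎

## 4 Hardness Results

### 4.1 Popularity

Our main theorem says that the zero in Observation 1 cannot be replaced by any positive number. We scale the weights so that the smallest one is $1$.

**Theorem 2.** *Fix positive weights $w$ with minimum $1$, and fix $0<\varepsilon<1$. On instances with complete lists, $w$-POPULAR EXISTENCE is $\Sigma_2^p$-complete. It is even $\Sigma_2^p$-hard to distinguish instances with a $w$-popular matching from instances in which every matching has unpopularity margin at least $n^{1-\varepsilon}$. This holds even if each class has a master list from which its members deviate only by moving at most three agents to the front.*

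No margin exceeds $(w_A+w_B+w_C)n$, so the exponent is essentially optimal. The last sentence of the theorem contrasts with complete lists that follow master lists exactly in all three classes. There the answer is always negative for $n\ge3$ [5, Theorem 7].

The instances we construct depend only on which class is the lightest, and the proof works for all weights with that lightest class. Taking $w=(n+1,n+1,1)$ shows that existence is $\Sigma_2^p$-hard even if $C$ votes only to break ties in the election held by $A\cup B$.

### 4.2 $A\cup B$-Popularity

The assumption of Theorem 1 cannot be dropped either.

**Theorem 3.** *Deciding whether an $A\cup B$-popular matching exists is $\Sigma_2^p$-complete, even if all lists in $A$ and $B$ are complete and every agent in $C$ accepts at most four agents. For each fixed $0<\varepsilon<1$, it is $\Sigma_2^p$-hard to distinguish such instances with an $A\cup B$-popular matching from those in which every matching has unpopularity margin at least $n^{1-\varepsilon}$ for $w=(1,1,0)$.*

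### 4.3 Verification

Strongly stable matchings need not be popular [5, Lemma 1]. In fact, strong stability does not make popularity any easier to check.

**Theorem 4.** *For the weights and instances of Theorem 2, and for those of Theorem 3, $w$-POPULAR VERIFICATION is coNP-complete. This holds even if the given matching is strongly stable.*

The obstacle with complete lists is that no triple can be forbidden. An agent who receives an unintended partner casts only one vote against the change. We therefore build blocks of agents in which a challenger can gain at most one vote overall, through a single exceptional preference. Every unintended move costs at least that vote, so a successful challenger must follow the intended structure. This forces it to trace two disjoint paths in a network.

For the existence problem we must also defeat every matching that does not encode a truth assignment. This is done by choosing the assignment in response to the given matching.

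## 5 Open Problems

In Theorem 3, apartments reject almost all institutions, while in Theorem 1 they reject none. We do not know the complexity of $A\cup B$-popularity when each apartment rejects only a constant number of institutions.

It is also open whether the gap $n^{1-\varepsilon}$ can be raised to $\delta n$ for some constant $\delta>0$. Each block of our construction contributes one vote and encodes an entire formula, so this would need a different idea.

Finally, our theorems do not address strong popularity, where a matching must win every election. The matchings that encode assignments in our reduction all tie with one another.

## 6 Appendix

### 6.1 A Two-Path Problem

A *network* is a directed multigraph with two distinct vertices $s,t$ in which each arc is red or blue. Some red arcs are grouped into disjoint ordered pairs $g=(g^0,g^1)$, called *switches*. All other arcs, including all blue ones, are *plain*. We require three properties.

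- **(N1)** No arc enters $s$ or leaves $t$, no directed cycle has only one color, and at most three blue arcs enter any vertex.
- **(N2)** The red arcs leaving $s$ form a switch, and the red arcs entering $t$ form a different switch.
- **(N3)** If a vertex other than $s$ and $t$ is incident to a blue arc, then all arcs incident to it are plain.

A *setting* $\sigma$ gives each switch $g$ a value $\sigma(g)\in\{0,1\}$. The arc $g^{\sigma(g)}$ is then *open* and the other arc of $g$ is *closed*. Plain arcs are always open. A setting is *linked* if there are an $s$–$t$ path of open red arcs and an $s$–$t$ path of blue arcs with no common inner vertex.

The next lemma uses the classical encoding of satisfiability by a variable path and a clause path [6, 7].

**Lemma 1.** *It is $\Sigma_2^p$-hard to decide whether a network has a setting that is not linked. It is NP-hard to decide whether the all-zero setting is linked.*

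*Proof.* Let $\varphi$ be a 3-CNF formula with variables $z_1,\dots,z_m$ and $\ell\ge1$ clauses, and let $Y$ be a subset of its variables. It is $\Sigma_2^p$-complete to decide whether some assignment to $Y$ has no extension satisfying $\varphi$. This is the $\exists\forall$ 3-DNF problem of [13] for $\neg\varphi$.

Take vertices $s=q_0,q_1,\dots,q_\ell=t$. For each occurrence of a literal in clause $j$, add a vertex $o$ and blue arcs $(q_{j-1},o)$ and $(o,q_j)$.

Next add vertices $p_0,\dots,p_m$. Join $s$ to $p_0$ by a switch of two parallel red arcs, and join $p_m$ to $t$ in the same way. For each $i$ and each $\beta\in\{0,1\}$, add a red path from $p_{i-1}$ to $p_i$. It first visits a new vertex $p_i^\beta$ and then all occurrences of the literal made false by $z_i=\beta$. If $z_i\in Y$, then the arcs $(p_{i-1},p_i^0)$ and $(p_{i-1},p_i^1)$ form a switch. Properties (N1)–(N3) hold.

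A setting determines an assignment to $Y$. Its open red $s$–$t$ paths correspond to the extensions of that assignment, and each visits exactly the false occurrences. A blue $s$–$t$ path selects one occurrence in each clause. Hence the setting is linked if and only if some extension satisfies $\varphi$. This proves the first statement, and $Y=\emptyset$ gives the second. ∎

### 6.2 Construction

Fix a network and an integer $K\ge1$. The agents form $K$ disjoint copies of the following *block*. We omit the index of the block from the notation.

**Agents.** Each vertex $v$ has three *vertex agents* $a_v,b_v,c_v$. Each arc $e$ has agents $a_e$ and $b_e$. Each plain arc $e$ also has an agent $c_e$, and each switch $g$ has agents $c_g^+$ and $c_g^-$. The letter indicates the class. A block has $n_0$ agents in each class, where $n_0$ is the number of vertices plus the number of arcs. For an arc $e$ of a switch $g$, we use $c_e$ as another name for $c_g^-$.

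**Preferences.** Every agent has a *shortlist* of at most three agents from her own block. In the table, the best entry comes first and $e=(u,v)$.

| | Class $A$ | Class $B$ | Class $C$ |
|---|---|---|---|
| vertex $v\ne t$ | $a_v\colon b_v$ | $b_v\colon c_v$ | $c_v\colon a_v$ |
| vertex $t$ | $a_t\colon b_t$ | $b_t\colon c_s,\ c_t$ | $c_t\colon a_t$ |
| blue arc $e$ | $a_e\colon b_v,\ b_e$ | $b_e\colon c_e$ | $c_e\colon a_u,\ a_e$ |
| plain red arc $e$ | $a_e\colon b_u,\ b_e$ | $b_e\colon c_v,\ c_e$ | $c_e\colon a_e$ |
| arc $e$ of switch $g$ | $a_e\colon b_u,\ b_e$ | $b_e\colon c_g^+,\ c_v,\ c_g^-$ | $c_g^+$ and $c_g^-\colon\ a_{g^1},\ a_{g^0}$ |

We analyze two instances at the same time.

- In $\mathcal I$, each shortlist is followed by all remaining agents of the next class, from all blocks, in the order of a master list. Here $w$ is any weight vector with $w_B=1$ and $w_A,w_C\ge1$.
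- Instance $\mathcal J$ arises from $\mathcal I$ by shortening the lists in $C$. Every agent in $C$ keeps her shortlist. For each blue arc $e=(u,v)$ of a block, agent $a_e$ is also kept by $c_v$ if $v\neq t$, and by $c_s$ if $v=t$. All other entries are deleted, which leaves at most four per list. Here $w=(1,1,0)$.

**Canonical Matchings.** Given a setting, the *canonical triples* of a block are

- $(a_v,b_v,c_v)$ for each vertex $v$;
- $(a_e,b_e,c_e)$ for each open arc $e$;
- $(a_e,b_e,c_g^+)$ for the closed arc $e$ of each switch $g$.

From now on $\sigma$ specifies a setting for every block, and $M_\sigma$ is the perfect matching formed by the canonical triples. It is a matching of both instances. A matching is *canonical on a block* if it contains the canonical triples of that block for some setting.

**Proposition 1.** *The following holds in both $\mathcal I$ and $\mathcal J$.*

1. *If $\sigma$ gives every block a setting that is not linked, then $M_\sigma$ is $w$-popular.*
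2. *If every setting is linked, then every matching has unpopularity margin at least $K$.*

In $\mathcal I$, every matching $N$ extends to a perfect matching $N^+$, and $\Delta_w(N,M)\le\Delta_w(N^+,M)$ for all $M$. Since $\Delta_w$ is antisymmetric, both statements need only be proved for perfect matchings of $\mathcal I$. **Below, $N$ is always a perfect matching of $\mathcal I$ or an arbitrary matching of $\mathcal J$.**

### 6.3 Counting Votes

We count votes with prices in $\{0,1\}$. This follows the use of dual certificates for popularity [9, 10], and the two prices play the roles of the first and second posts in [1]. Within a switch, pairs of agents with identical rankings produce two tied matchings, much as in the variable gadget of [8].

All vertex agents are *expensive*, and so are $c_g^+$ and $a_{g^1}$ for each switch $g$. An agent is *poor* if her partner in $M_\sigma$ is not expensive. Explicitly:

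- Vertex agents are never poor.
- Every $a_e$ is poor, and so are $b_e$ and $c_e$ for every plain arc $e$.
- In a switch $g$, agent $b_e$ is poor exactly if $e$ is open, $c_g^-$ is poor exactly if $\sigma(g)=0$, and $c_g^+$ is poor exactly if $\sigma(g)=1$.

An agent is *astray* in $N$ if she has no partner from her shortlist. She is *neglected* in $N$ if she is not the partner of anyone who shortlists her. Unmatched agents are both. For later use, we record who shortlists the following agents.

| Agent | Shortlisted by |
|---|---|
| $b_v$ | $a_v$; $a_e$ for blue $e$ entering $v$; $a_e$ for red $e$ leaving $v$ |
| $c_v$ | $b_v$; $b_e$ for red $e$ entering $v$; $b_t$ if $v=s$ |
| $b_e$ | $a_e$ |
| $c_g^+$ | $b_{g^0}$ and $b_{g^1}$ |
| $a_{g^0}$, $a_{g^1}$ | $c_g^+$ and $c_g^-$ |

We define three types of *faults* of $N$ with respect to $\sigma$, each with a responsible class.

- **(F1)** An expensive agent is neglected. The class that ranks her is responsible.
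- **(F2)** A poor agent is astray. Her own class is responsible.
- **(F3)** A closed arc $e=(u,v)$ has $N(b_e)=c_v$. Class $B$ is responsible.

Let $f_X$ be the number of faults for which class $X$ is responsible. We say that $N$ *uses the shortcut* of a block if $N(b_t)=c_s$ in that block. Let $h$ be the number of such blocks.

**Lemma 2.** *We have $\Delta_A(N,M_\sigma)=-f_A$, $\ \Delta_B(N,M_\sigma)=h-f_B$, and $\Delta_C(N,M_\sigma)=-f_C$.*

*Proof.* For a matching $L$, let $\pi_L(x)=1$ if $L(x)$ is an expensive agent on the shortlist of $x$, and let $\pi_L(x)=0$ otherwise. We compare $\operatorname{vote}_x(N,M_\sigma)$ with the difference $\pi_N(x)-\pi_{M_\sigma}(x)$.

If $x$ is astray, then her vote is $-1$. This equals the difference unless she is poor, in which case the vote is smaller by one. These are the faults (F2).

If $x$ is not astray, then the shortlists show that her vote equals the difference, with two exceptions. In a fault (F3), agent $b_e$ moves from $c_g^+$ to $c_v$ and votes $-1$. If the shortcut is used, then $b_t$ moves from $c_t$ to $c_s$ and votes $1$. In both cases the difference is $0$.

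Finally, sum the differences over a class $X$. Nobody is neglected in $M_\sigma$, so this sum is minus the number of expensive agents in the next class who are neglected in $N$. These are the faults (F1) for which $X$ is responsible. ∎

We now discard every fault for which $C$ is responsible and which occurs at an unmatched agent. In $\mathcal I$ this discards nothing, since $N$ is perfect. In $\mathcal J$ it discards all faults for which $C$ is responsible. Indeed, in $\mathcal J$ a poor agent of $C$ accepts only her shortlist, and an expensive agent of $A$ is accepted only by those who shortlist her.

From here on, "fault" means a fault that has not been discarded. If $f$ is their number, then in both instances
$$\Delta_w(N,M_\sigma)\le h-f. \tag{1}$$

Triples of $N$ may mix agents of several blocks, so we *charge* each fault to exactly one block. For $(a,b,c)\in N$, two kinds of fault at $a$ are charged to the block of $c$:

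- a fault (F1) at $a$, if $a$ is a vertex agent;
- a fault (F2) at $a$.

Every other fault is charged to the block in which it occurs.

Call a fault *fixed* if it is of type (F1), or of type (F2) at an agent who is poor under every setting. Fixed faults do not depend on $\sigma$. Every other fault occurs in a switch $g$, depends only on $\sigma(g)$, and is charged to the block of $g$. Thus, for a given $N$, the faults charged to a block depend only on the setting of that block.

### 6.4 The Structure of a Block

Call a block *regular* if no fixed fault is charged to it, except possibly that $c_t$ is neglected. The definitions give three rules for a regular block.

- **(R1)** No agent $b_v$, no agent $c_v$ with $v\ne t$, no agent $c_g^+$, and no matched agent $a_{g^1}$ is neglected.
- **(R2)** Every agent $a_e$ is matched. For a plain arc $e$, agent $b_e$ is not astray, and neither is $c_e$ if she is matched.
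- **(R3)** Let $(a,b,c)\in N$ with $c$ in the block. If $a$ is a vertex agent, then $c$ shortlists $a$. Otherwise $a$ shortlists $b$.

Rule (R3) does not assume that $a$ or $b$ lies in the block. This is the purpose of the charging rule.

A plain arc $e$ is *active* if $(a_e,b_e,c_e)\notin N$. A switch is *broken* if its six agents do not form two triples of $N$.

**Lemma 3.** *In a regular block, the following statements hold.*

(a) *Let $e=(u,v)$ be an active plain arc. If $e$ is blue, then $(a_u,b_e,c_e)\in N$. If $e$ is red, then $(a_e,b_u,c_e)\in N$ and $(a_v,b_e,c_v)\in N$.*

(b) *If a blue arc is active, then it is the last arc of a path of active blue arcs starting at $s$, and the switch at $s$ is broken.*

(c) *If $N$ uses the shortcut, then some blue arc entering $t$ is active.*

*Proof.* (a) Let $e$ be blue. By (R2) we have $N(b_e)=c_e$, and then $N(c_e)\in\{a_u,a_e\}$. As $e$ is active, $N(c_e)=a_u$.

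Let $e$ be red. We first show that $N(c_e)=a_e$. In $\mathcal I$, agent $c_e$ is matched and (R2) applies. In $\mathcal J$, agent $a_e$ is matched by (R2), and only $c_e$ accepts her. Now (R3) gives $N(a_e)\in\{b_u,b_e\}$. As $e$ is active, $(a_e,b_u,c_e)\in N$. By (R2), this leaves $N(b_e)=c_v$. By (R3), the third agent in that triple is $a_v$ or $a_e$, and $a_e$ is already taken.

(b) Let $e=(u,v)$ be blue and active. By (a) we have $N(a_u)=b_e$. Since $b_u$ is not neglected, $N(a_{e'})=b_u$ for a blue arc $e'$ entering $u$ or a red arc $e'$ leaving $u$. If $u=s$, then $e'$ belongs to the switch at $s$, which is therefore broken.

Otherwise $u\notin\{s,t\}$, so all arcs at $u$ are plain by (N3), and $e'$ is active. Suppose that $e'$ is red. Then $N(b_u)=c_{e'}$ by (a). Since $c_u$ is not neglected, $N(b_{e''})=c_u$ for a red arc $e''$ entering $u$. This arc is active, so (a) gives $(a_u,b_{e''},c_u)\in N$, contradicting $N(a_u)=b_e$.

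Hence $e'$ is an active blue arc entering $u$, and we repeat the argument with $e'$. There is no blue cycle, so the process reaches $s$.

(c) Let $(a,b_t,c_s)\in N$. Since $b_t$ is not neglected and no arc leaves $t$, either $a=a_t$ or $a=a_e$ for a blue arc $e$ entering $t$. Rule (R3) excludes $a_t$, because $c_s$ does not shortlist her. ∎

### 6.5 ⇒: An Unlinked Setting Gives a Popular Matching

**Lemma 4.** *If $N$ uses the shortcut of a block and no fault is charged to that block, then its setting is linked.*

*Proof.* The block is regular. By Lemma 3(b) and (c), there is an $s$–$t$ path $P$ of active blue arcs.

We claim that every red arc $e=(u,v)$ with $N(b_e)=c_v$ is open and satisfies
$$(a_e,b_u,c_e)\in N\quad\text{and}\quad(a_v,b_e,c_v)\in N. \tag{2}$$
For plain arcs this is Lemma 3(a). So let $e$ belong to a switch $g$, and let $\bar e$ be the other arc of $g$. The arc $e$ is open, as there is no fault (F3). Since $c_g^+$ is not neglected, $N(b_{\bar e})=c_g^+$. Agent $c_g^+$ shortlists no vertex agent, so (R3) gives $(a_{\bar e},b_{\bar e},c_g^+)\in N$. We deduce that $N(c_g^-)=a_e$ in each of three cases.

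- In $\mathcal J$, agent $a_e$ is matched by (R2), and only $c_g^+$ and $c_g^-$ accept her.
- In $\mathcal I$ with $e=g^1$, agent $a_e$ is matched and hence not neglected, by (R1).
- In $\mathcal I$ with $e=g^0$, we have $\sigma(g)=0$. So $c_g^-$ is poor and matched, and hence not astray.

Rule (R3) now gives $N(a_e)\in\{b_u,b_e\}$. Agent $b_e$ is in a triple with $c_v$, so $N(a_e)=b_u$. By (R3) again, the triple of $b_e$ and $c_v$ contains $a_v$. This proves the claim.

Agent $c_t$ is not neglected and $N(b_t)=c_s$, so $N(b_e)=c_t$ for some red arc $e=(u,t)$. By (2) we have $N(b_u)\neq c_u$. If $u\ne s$, then since $c_u$ is not neglected, $N(b_{e'})=c_u$ for a red arc $e'$ entering $u$. There is no red cycle, so continuing backwards yields an $s$–$t$ path $Q$ of open red arcs, all satisfying (2).

If $v$ is an inner vertex of $Q$, then $a_v$ shares a triple with $c_v$, by (2). If $v$ is an inner vertex of $P$, then $a_v$ shares a triple with $c_e$ for a blue arc $e$, by Lemma 3(a). So $P$ and $Q$ have no common inner vertex. ∎

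*Proof of Proposition 1, first statement.* By Lemma 4, a fault is charged to every block whose shortcut is used. Hence $f\ge h$ for every $N$, and (1) gives $\Delta_w(N,M_\sigma)\le0$. ∎

### 6.6 ⇐: If All Settings Are Linked, Every Matching Loses

We first improve on blocks that are matched canonically.

**Lemma 5.** *If the setting of a block is linked, then its agents can be rematched among themselves, using triples acceptable in $\mathcal J$, so that their votes against the canonical triples sum to $0$ in $A$, to $1$ in $B$, and to $0$ in $C$.*

*Proof.* Take two paths that link the setting. Remove the canonical triples of all their vertices and arcs, and insert the following triples for each arc $e=(u,v)$ on the paths.

| Arc | First triple | Votes | Second triple | Votes |
|---|---|---|---|---|
| red | $(a_e,b_u,c_e)$ | $(1,-1,0)$ | $(a_v,b_e,c_v)$ | $(-1,1,0)$ |
| blue, $v\ne t$ | $(a_u,b_e,c_e)$ | $(-1,0,1)$ | $(a_e,b_v,c_v)$ | $(1,0,-1)$ |
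| blue, $v=t$ | $(a_u,b_e,c_e)$ | $(-1,0,1)$ | $(a_e,b_t,c_s)$ | $(1,1,-1)$ |

All these triples are acceptable in $\mathcal J$. The paths share only $s$ and $t$, so each released agent is used exactly once. The votes sum to $(0,0,0)$ for every arc except the last blue one, where they sum to $(0,1,0)$. ∎

On every other block, we choose a setting that exposes enough faults.

**Lemma 6.** *Suppose that $N$ is not canonical on a block. Then the block has a setting under which at least one fault is charged to it, and at least two if $N$ uses its shortcut.*

*Proof.* Let $d$ be the number of fixed faults charged to the block plus the number of its broken switches. We first find a setting under which at least $d$ faults are charged to the block. For each broken switch $g$, one of the following cases applies.

- Some arc $e=(u,v)$ of $g$ has $N(b_e)=c_v$. Closing $e$ creates a fault (F3).
- For some arc $e$ of $g$, agent $b_e$ is astray. Opening $e$ creates a fault (F2).
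- The partners of $b_{g^0}$ and $b_{g^1}$ are $c_g^+$ and $c_g^-$, in some order. Then $c_g^+$ and $c_g^-$ are matched, and one of them is astray because $g$ is broken. Choosing $\sigma(g)$ to make her poor creates a fault (F2).

None of these faults is fixed, and the choices for different switches are independent. It remains to bound $d$ from below.

Suppose that $N$ uses the shortcut. Then either $c_t$ is neglected, or $N(b_e)=c_t$ for a red arc $e$ entering $t$, in which case the switch at $t$ is broken. So $d\geq1$. If $d=1$, then nothing else contributes to $d$, and the block is regular. By Lemma 3(c) and (b), the switch at $s$ is broken. By (N2) this is a second contribution, a contradiction. Hence $d\ge2$.

Now suppose that $N$ does not use the shortcut and that $d=0$. We show that $N$ is canonical on the block. The block is regular, $c_t$ is not neglected, and no switch is broken. In each switch, (R3) forces $N(a_e)=b_e$ for both arcs. Its two triples are therefore canonical for one of its two values. By Lemma 3(b), no blue arc is active.

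Assume that a plain red arc $e=(u,v)$ is active. Then $N(b_u)\ne c_u$ by Lemma 3(a). Since $c_u$ is not neglected and the shortcut is unused, $N(b_{e'})=c_u$ for a red arc $e'$ entering $u$. No switch is broken, so $e'$ is plain and active. This step can be repeated forever, which contradicts the absence of red cycles.

So no plain arc is active, and only the vertex agents remain. As no $b_v$ or $c_v$ is neglected and the shortcut is unused, $(a_v,b_v,c_v)\in N$ for every $v$. Thus $N$ is canonical on the block, contrary to the hypothesis. Hence $d\ge1$. ∎

*Proof of Proposition 1, second statement.* Let $N$ fail to be canonical on exactly $k$ blocks. On each of these, let $\sigma$ be the setting given by Lemma 6. On each other block, let $\sigma$ be the setting for which $N$ is canonical; there the shortcut is unused. Then $f-h\ge k$, and (1) yields $\Delta_w(M_\sigma,N)\ge k$.

On the remaining $K-k$ blocks, $M_\sigma$ and $N$ agree. All settings are linked, so we can modify $M_\sigma$ on each of these blocks by Lemma 5. Each modification raises the margin against $N$ by $w_B=1$. The resulting matching defeats $N$ by at least $K$. ∎

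### 6.7 Proofs of the Theorems

*Proof of Theorems 2 and 3.* Existence lies in $\Sigma_2^p$, since it asks for a matching $M$ with $\Delta_w(M',M)\le0$ for all matchings $M'$.

For hardness, take a network from Lemma 1 and put $K=n_0^{\lceil1/\varepsilon\rceil}$. The instances $\mathcal I$ and $\mathcal J$ have $n=Kn_0$ agents per class and can be built in polynomial time. From $n^\varepsilon\ge n_0$ we get $K\ge n^{1-\varepsilon}$.

If the network has a setting that is not linked, then using it in every block gives a $w$-popular matching, by Proposition 1. Otherwise, by the same proposition, every matching has unpopularity margin at least $n^{1-\varepsilon}$.

Instance $\mathcal J$ proves Theorem 3. For Theorem 2, rename the classes cyclically so that $B$ has the minimum weight, and use $\mathcal I$. Its lists have the stated form, because shortlists have at most three entries. ∎

*Proof of Theorem 4.* A matching that defeats the given one certifies a negative answer, so verification lies in coNP. For hardness, let $K=1$ and let $\sigma$ be the all-zero setting. By Proposition 1 and Lemma 5, in both instances $M_\sigma$ is $w$-popular if and only if $\sigma$ is not linked. By Lemma 1, this is coNP-hard to decide.

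It remains to show that $M_\sigma$ is strongly stable. Suppose that in some triple $x$ gets partner $y$, $y$ gets $z$, and $z$ gets $x$, where $x$ and $y$ are strictly better off and $z$ is not worse off.

Agents prefer only expensive agents to their partners in $M_\sigma$, so $y$ is expensive. Under the all-zero setting, the only expensive agents without their first choice are $b_t$ and the agents $a_{g^1}$. Hence $z=c_s$, or $z=b_u$ for the tail $u$ of some arc. In either case $z$ already has her first choice and must keep it, so $x=a_s$ or $x=c_u$. These agents also have their first choice and cannot be better off, a contradiction. ∎
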